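# From Robustness to Privacy by a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asi, Ullman, and Zakynthinou (ICML 2023) showed that the smooth inverse-sensitivity mechanism turns any robust estimator with bounded range into a pure differentially private estimator of comparable accuracy. We give a simpler, self-contained proof, for the same mechanism and the same fraction of corruptions. On inaccurate outputs, the mechanism's density is at most $\beta$ times a rescaled copy of itself, and integrating this inequality proves accuracy. The argument uses no auxiliary lemma, no estimate of the normalizing constant, and no derandomization. It gives error $2\alpha$ in place of $4\alpha$.

## 1 Introduction

*Differential privacy* and *robustness* each limit the influence that a few samples can have on an estimator. Differential privacy (DP) [DMNS06] asks that replacing one sample, in any dataset, barely change the distribution of the output. Robustness asks that, on a typical dataset, the output stay accurate after an adversary replaces a fraction of the samples.

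Dwork and Lei [DL09] began the study of how to obtain the first property from the second. Asi, Ullman, and Zakynthinou [AUZ23], and independently Hopkins, Kamath, Majid, and Narayanan [HKMN23], found a black-box transformation that often does so with optimal error. It remains a working tool in private statistics [CDMM26, KMMMU26].

In this paper we show that the accuracy of this transformation follows from one pointwise inequality and one linear substitution.

### 1.1 Our Contributions

We work in the setting of [AUZ23]. A dataset $S\in\mathcal X^n$ consists of $n$ independent samples from $P$. The goal is to estimate $\mu=\mu(P)\in\mathbb R^d$ in an arbitrary norm $\|\cdot\|$. We write $d_H$ for the Hamming distance between datasets.

**Definition 1.1 (Robust estimator).** An estimator $f$ is *$(\tau,\beta,\alpha)$-robust* for $P$ if the event
$$
\|f(S')-\mu\|\le\alpha\quad\text{for every } S' \text{ with } d_H(S,S')\le n\tau \tag{1}
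$$
has probability at least $1-\beta$ over $S\sim P^n$ and the coins of $f$, if it has any.

**Definition 1.2 (Private estimator).** An estimator $M$ is *$(\varepsilon,\beta,\alpha)$-private* for $P$ if it is $\varepsilon$-DP (Definition 2.1) and $\Pr[\|M(S)-\mu\|>\alpha]\le\beta$ for $S\sim P^n$.

**A direct proof of the transformation.** We reprove the main theorem of [AUZ23], with a smaller constant in the error.

**Theorem 1.3 (Informal, Theorem 3.1).** *A $(\tau,\beta,\alpha)$-robust estimator whose outputs have norm at most $R$ yields an $(\varepsilon,2\beta,2\alpha)$-private estimator whenever*
$$
\tau\gtrsim\frac{d\log(R/\alpha+1)+\log(1/\beta)}{n\varepsilon}.
$$

The idea is to compare the mechanism with itself. Shrink the whole output space into the small ball around $f(S)$ on which the output density is largest. Robustness says that this sends every inaccurate point to a point of much higher density. The condition on $\tau$ says that the gain exceeds the Jacobian's loss by a factor of at least $1/\beta$. The total mass is one, so the inaccurate points carry mass at most $\beta$.

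**Randomized estimators without derandomization.** Both [AUZ23] and [HKMN23] first make a randomized estimator deterministic, by finding a ball that carries most of its output distribution. In [AUZ23, Appendix A.1] this takes a separate algorithm and theorem, and it doubles both the error and the failure probability. Under Definition 1.1 the step is unnecessary: it is enough to draw the coins once and keep them fixed.

### 1.2 Related Work

**Earlier proofs of the theorem.** The proof in [AUZ23] builds on Asi and Duchi [AD20a, AD20b]. It bounds the normalizing constant from below by the volume of a small ball. It bounds the weight of outputs that need many corruptions from above, using the volume of a large ball. The quotient gives a tail bound, which is converted into an error bound around $f(S)$ in terms of the local modulus of continuity of $f$. Robustness is then used to control that modulus and to move the center from $f(S)$ to $\mu$.

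The closest argument to ours is [HKMN23, Lemma 2.1]. It already avoids the modulus of continuity and obtains error $2\alpha$, by the same triangle inequality that we use. It keeps both volume estimates. It also sums over corruption levels, which lets it exploit accuracy guarantees at all levels at once; we do not treat that refinement.

These proofs are already short, and like ours they depend on how Lebesgue measure scales. Our saving over both is that the two integral estimates become a comparison of one density at two points, where the normalizing constant cancels, and that derandomization disappears.

**Sources of the ingredients.** The mechanism is due to Asi and Duchi [AD20a, AD20b], and its score appears earlier in work of Johnson and Shmatikov [JS13]. The privacy argument is the standard one of McSherry and Talwar [MT07], which we write out. That a data-independent mixture of private algorithms is private is folklore. Shrinking a domain toward a good point is also an old device; Blum and Kalai [BK99] use it to analyze universal portfolios.

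### 1.3 Organization

Section 2 defines privacy and the mechanism. Section 3 contains the whole proof of the theorem. Section 4 derives the minimax inequality that accompanies the theorem in [AUZ23], and the version for general losses. Section 5 concludes.

## 2 Preliminaries and Background

**Notation.** Let $\mathbb B(R)=\{t\in\mathbb R^d:\|t\|\le R\}$. Logarithms are natural, and integrals are with respect to Lebesgue measure on $\mathbb R^d$. As in [AUZ23], the functions and events below are taken to be measurable.

### 2.1 Differential Privacy

**Definition 2.1 ([DMNS06]).** An algorithm $M$ is *$\varepsilon$-DP* if $\Pr[M(S)\in T]\le e^{\varepsilon}\Pr[M(S')\in T]$ whenever $T$ is measurable and $d_H(S,S')\le1$.

### 2.2 Inverse-Sensitivity Mechanism

Fix $\varepsilon,\rho>0$ and a function $f:\mathcal X^n\to\mathbb B(R)$. Call a dataset $S'$ a *witness* for $t\in\mathbb R^d$ if $\|f(S')-t\|\le\rho$. The *$\rho$-smooth inverse sensitivity* of $t$ at $S$ is
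$$
\operatorname{len}^\rho(S;t)=\min\{d_H(S,S') : S'\text{ is a witness for }t\},
$$
with $\min\emptyset=\infty$. The mechanism $M^\rho(S;f)$ samples from the density
$$
\pi_S(t)=\frac{w_S(t)}{\int w_S},\qquad\text{where}\quad w_S(t)=e^{-\varepsilon\operatorname{len}^\rho(S;t)/2}.
$$
This is well defined, since $w_S$ is bounded, has bounded support, and is positive near $f(S)$. It is exactly the mechanism of [AUZ23, Section 2.2], with the two nested infima in their definition written as one.

If $f$ is randomized, $M^\rho$ first draws the coins of $f$, independently of the data. It then proceeds as above with the resulting deterministic function.

## 3 Robust to Private

**Theorem 3.1 (Robust-to-private).** *Let $\varepsilon,\rho>0$ and $\beta\in(0,1)$. Let $f:\mathcal X^n\to\mathbb B(R)$ be a possibly randomized $(\tau,\beta,\alpha)$-robust estimator for $P$, where*
$$
\tau\ \ge\ \frac{2\left(d\log\left(\frac R\rho+1\right)+\log\frac1\beta\right)}{n\varepsilon}. \tag{2}
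$$
*Then $M^\rho(\cdot\,;f)$ is $\varepsilon$-DP, and for $S\sim P^n$,*
$$
\Pr\big[\,\|M^\rho(S;f)-\mu\|>\alpha+\rho\,\big]\le2\beta .
$$

The theorem in [AUZ23, Section 3.1] is the case of deterministic $f$ and $\rho=\alpha_0\le\alpha$. Condition (2) is then their condition $\tau\ge\tau^\star$, and the error is $\alpha+\alpha_0\le2\alpha$, where they state $4\alpha$.

*Proof.* Suppose first that $f$ is deterministic.

*Privacy.* Replacing one entry of $S$ changes each distance $d_H(S,S')$ by at most $1$. It therefore changes $w_S(t)$, and hence $\int w_S$, by a factor of at most $e^{\varepsilon/2}$ in either direction. So it changes $\pi_S(t)$ by a factor of at most $e^{\varepsilon}$.

*Accuracy.* Put $\lambda=\rho/(R+\rho)$, so that (2) reads $e^{-\varepsilon n\tau/2}\le\beta\lambda^d$. Fix a dataset $S$ satisfying (1), and consider any $t$ with $\|t-\mu\|>\alpha+\rho$ and $w_S(t)>0$.

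- Every witness $S'$ for $t$ has $\|f(S')-\mu\|>\alpha$, and so $d_H(S,S')>n\tau$ by (1). Thus $w_S(t)\le\beta\lambda^d$.
- Since $t$ has a witness, $\|t\|\le R+\rho$, that is, $\|\lambda t\|\le\rho$. Thus $S$ itself is a witness for $f(S)+\lambda t$, and $w_S(f(S)+\lambda t)=1$.

It follows that
$$
\pi_S(t)\ \le\ \beta\,\lambda^d\,\pi_S\big(f(S)+\lambda t\big)\qquad\text{whenever }\|t-\mu\|>\alpha+\rho, \tag{3}
$$
the case $w_S(t)=0$ being trivial. Integrating (3) and substituting $u=f(S)+\lambda t$ gives
$$
\int_{\|t-\mu\|>\alpha+\rho}\pi_S(t)\,dt\ \le\ \beta\int_{\mathbb R^d}\pi_S(u)\,du\ =\ \beta .
$$
Since (1) fails with probability at most $\beta$, the total failure probability is at most $2\beta$.

If $f$ is randomized, the privacy inequality holds for each value of its coins, and so does the last display whenever (1) holds. Averaging over the coins proves both claims. $\square$

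**Remark 3.2.** The last step uses the order of quantifiers in Definition 1.1, which is that of [AUZ23]: one draw of the coins works for all corruptions. It would not apply to a weaker notion of robustness in which the corruption is chosen without seeing the coins.

## 4 Implications

### 4.1 Minimax Error

Fix a family $\mathcal P$ of distributions. Let $\alpha_{\rm rob}(\tau,\beta)$ be the infimum of those $\alpha$ for which one estimator is $(\tau,\beta,\alpha)$-robust for every $P\in\mathcal P$. Define $\alpha_{\rm priv}(\varepsilon,\beta)$ in the same way.

The theorem of [AUZ23] ends with the consequence $\alpha_{\rm priv}(\varepsilon,\beta)\le4\alpha_{\rm rob}(\tau,\beta/2)$. There $R$ can be read as a bound on the estimators or on the parameter, and we cover both readings.

**Corollary 4.1 (Minimax error).** *Let $0<\rho\le\alpha_{\rm rob}(\tau,\beta/2)$, and suppose that (2) holds with $\beta/2$ in place of $\beta$.*

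1. *If $\alpha_{\rm rob}$ is taken over estimators with values in $\mathbb B(R)$, then $\alpha_{\rm priv}(\varepsilon,\beta)\le2\alpha_{\rm rob}(\tau,\beta/2)$.*
2. *If it is taken over all estimators, and $\|\mu(P)\|\le R$ for all $P\in\mathcal P$, then $\alpha_{\rm priv}(\varepsilon,\beta)\le3\alpha_{\rm rob}(\tau,\beta/2)$.*

*Proof.* Take $\alpha>\alpha_{\rm rob}(\tau,\beta/2)$ and an estimator $f$ that is $(\tau,\beta/2,\alpha)$-robust for every $P\in\mathcal P$. In the first case, Theorem 3.1 shows that $M^\rho(\cdot\,;f)$ is $(\varepsilon,\beta,\alpha+\rho)$-private for every $P\in\mathcal P$.

In the second case, first replace each output $x\notin\mathbb B(R)$ of $f$ by $Rx/\|x\|$. This moves it by $\|x\|-R\le\|x-\mu\|$, so its error at most doubles. Theorem 3.1 then gives an $(\varepsilon,\beta,2\alpha+\rho)$-private estimator. In both cases, let $\alpha$ decrease to $\alpha_{\rm rob}(\tau,\beta/2)$. $\square$

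### 4.2 General Loss

Most applications in [AUZ23] measure error by a loss other than the norm, and their Appendix A.2 repeats the analysis for that setting. Here one line changes.

**Corollary 4.2 (General loss).** *Let $L$ satisfy the triangle inequality, and let $c_L\ge0$ be such that $L(u,v)\le c_L\|u-v\|$ on $\mathbb B(R+\rho)$. Assume the hypotheses of Theorem 3.1, with $L(f(S'),\mu)\le\alpha$ in (1). Then $M^\rho(\cdot\,;f)$ is $\varepsilon$-DP, and $L(M^\rho(S;f),\mu)\le\alpha+c_L\rho$ with probability at least $1-2\beta$.*

*Proof.* If $L(t,\mu)>\alpha+c_L\rho$, then every witness $S'$ for $t$ satisfies
$$
L(f(S'),\mu)\ge L(t,\mu)-L(t,f(S'))>\alpha .
$$
So (3) holds for these $t$, and the rest of the proof of Theorem 3.1 applies unchanged. $\square$

## 5 Conclusions and Future Work

The accuracy of the robust-to-private transformation comes down to inequality (3). The two terms in the required fraction of corruptions can be read off from it: $d\log(R/\rho+1)$ pays for the Jacobian, and $\log(1/\beta)$ pays for the failure probability.

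The proof does not make the mechanism efficient, and it improves the error only by a constant factor. We have not treated the sparse and approximate-DP variants in [AUZ23]. The sparse variant would need a different map, since $t\mapsto f(S)+\lambda t$ does not preserve sparsity.
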